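# When Is the Universal Learning Rule Universal? Monotonicity and the Exact Worst-Case Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rule that corrects the weights of a single-layer classifier by the product of error and input is known to estimate posterior probabilities when the activation is the gradient of a convex potential. We ask what it does for an arbitrary saturating activation, for which it may minimize no cost function. We prove that the rule can learn under every input distribution only if the activation is a monotone operator. Strict monotonicity is sufficient, and for analytic activations the two conditions coincide. Under a radial monotonicity assumption, we also find the exact worst-case long-run error when the data follow a different activation, for any number of classes and any continuous error measure. As an application, we show that the softmax computed with the standard piecewise-linear exponential gives a universal rule if and only if there are at most 49 classes.**

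***Index Terms*—Delta rule, link misspecification, monotone operator, posterior probability estimation, universal learning rule.**

## I. Introduction

Consider a network for $L$ classes with output $y=g(W^Tx)$, where the activation $g$ returns a probability vector. Given an input $x_k$ and its class indicator $d_k$, the delta rule updates the weights by

$$W_{k+1}=W_k+\rho_k\,x_k(d_k-y_k)^T,\qquad y_k=g(W_k^Tx_k). \tag{1}$$

With two classes, this rule estimates posterior probabilities for every strictly increasing activation, and for this reason it has been called universal [1], [2]. Mora-Jiménez and Cid-Sueiro [1] studied the multiclass case. For one filter per class, they showed that (1) minimizes a strict sense Bayesian cost essentially if and only if $g$ is the gradient of a convex potential. A lower bound on the potential makes this cost well-formed in the sense of Wittner and Denker [3]. They also suggested that the rule may suit analog circuits, where the shape of $g$ is not known precisely.

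With three or more classes, however, an inaccurate softmax is generally not a gradient. The rule can still be run, but it no longer descends a cost. For which activations does it still learn the posterior probabilities, and how wrong can it be otherwise?

Later work gives sufficient conditions and upper bounds. Gradient activations are covered by the theory of matching losses [4], [5] and by the analyses of the GLM-tron and its multiclass versions [6], [7]. The closest result is due to Juditsky and Nemirovski [8], who replaced the potential by monotonicity of $g$ and obtained convergence rates when the mean field is strongly monotone. Zhu, Lee, and Xie [9] allow nonmonotone scalar activations under a Minty condition, which involves the input distribution and the true weights. For a misspecified scalar activation, Gollakota *et al.* [10] bound the error under assumptions on the weight norm and the input distribution. We know of no converse to the monotonicity condition, and of no exact distribution-free value of the error.

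This paper provides both.

First, we show that monotonicity is necessary. If it fails at one pair of points, there is a problem with finitely many inputs, which the network can represent exactly, on which (1) started from zero stays wrong forever with probability as close to one as desired.

Second, suppose that the data follow an activation $h$, the network uses $g$, and the error is measured by $\ell$. We show that the long-run error never exceeds

$$\mathcal E=\inf_{\lambda,\mu\ge0}\ \sup_{a,b}\ \Big\{\ell\big(h(a),g(b)\big)+(\lambda b-\mu a)^T\big(h(a)-g(b)\big)\Big\}, \tag{2}$$

where $a$ and $b$ are score vectors. If $g$ is monotone along rays, this is the exact worst case, apart from the situation in which $g$ is monotone and $h$ is a rescaling of it. The upper bound is the Euclidean argument of the perceptron convergence theorem [11]. What is new is that this argument loses nothing.

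Third, we determine when a softmax built from an approximate exponential is universal. Every nonexponential shape fails once there are enough classes, and we compute the threshold for the piecewise-linear one.

Section II fixes the setting and Section III reviews the sufficient condition. Sections IV and V treat necessity and the worst-case error. Section VI deals with approximate exponentials, and Section VII lists what remains open.

## II. Problem Statement

### A. Activation Functions

Let $L\ge2$, let $\mathcal P_L$ be the probability simplex with vertices $u_1,\dots,u_L$, and let $\mathcal A=\{z\in\mathbb R^L:\mathbf 1^Tz=0\}$. Norms are Euclidean (Frobenius for matrices). We start (1) at $W_0=0$. Then $W_k\mathbf 1=0$ for all $k$, so that all score vectors $W_k^Tx$ lie in $\mathcal A$.

Throughout the paper, an *activation* is a map $g:\mathcal A\to\mathcal P_L$ with the following two properties.

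*Property A1:* $g$ is locally Lipschitz.

*Property A2 (Saturation):* For every $\epsilon>0$ there is $C_\epsilon$ such that

$$0\le \max_i z_i-z^Tg(z)\le \epsilon\|z\|+C_\epsilon,\qquad z\in\mathcal A. \tag{3}$$

The first inequality is automatic. The second says that, for large scores, the soft decision agrees with the winner-take-all decision. The softmax, which we denote by $\sigma$, is an activation. So is every function covered by [1, Th. 6]: if $g=\nabla f$ with $f$ convex and $f(z)\ge\max_iz_i$, then $\max_iz_i-z^Tg(z)\le f(0)$.

A third property will be assumed only where stated.

*Property A3 (Radial Monotonicity):* For every $z\in\mathcal A$, the function $t\mapsto z^Tg(tz)$ is nondecreasing on $t\ge0$.

### B. Learning

Let $h$ be an activation, possibly equal to $g$. A *problem* consists of a dimension $D$, an input distribution with bounded support in $\mathbb R^D$, and a matrix $W_*\in\mathbb R^{D\times L}$ with $W_*\mathbf 1=0$. The samples $(x_k,d_k)$ are independent, with

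$$P(d=u_i\mid x)=h_i(W_*^Tx).$$

A *step sequence* is a deterministic positive sequence with $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$. We write $T_K=\sum_{k<K}\rho_k$. Given a continuous function $\ell:\mathcal P_L\times\mathcal P_L\to\mathbb R$, the error of a weight matrix is

$$R(W)=E\big\{\ell\big(h(W_*^Tx),g(W^Tx)\big)\big\}.$$

*Definition 1) Universal Activation:* We call $g$ universal if, for $h=g$ and $\ell(p,y)=\|p-y\|^2$, we have $R(W_k)\to0$ almost surely for every problem and every step sequence.

## III. Fundamentals: Monotone Activations

*Definition 2) Monotonicity:* Let $M(a,b)=(a-b)^T(g(a)-g(b))$. The activation is *monotone* if $M\ge0$, and *strictly monotone* if $M(a,b)>0$ whenever $a\ne b$. It is *paramonotone* [12] if $M(a,b)>0$ whenever $g(a)\ne g(b)$.

Strict monotonicity implies paramonotonicity, which implies monotonicity. The next theorem is the standard stochastic approximation argument for monotone fields (compare [8]), in the form that we need.

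*Theorem 1:* Every paramonotone activation is universal.

*Proof:* Put $m(W)=E\{M(W_*^Tx,W^Tx)\}\ge0$ and $m_k=m(W_k)$. Let $E_k$ denote expectation given the samples before step $k$. By (1),

$$E_k\|W_{k+1}-W_*\|^2\le\|W_k-W_*\|^2-2\rho_km_k+C\rho_k^2 .$$

For a nonnegative sequence satisfying such an inequality with summable last term, the Robbins–Siegmund theorem [13] gives almost sure convergence of the sequence and summability of the subtracted terms. Hence $W_k$ is bounded and $\sum\rho_km_k<\infty$.

By A1, $|m_{k+1}-m_k|=O(\rho_k)$ along the path, so $\sum|m_{k+1}^2-m_k^2|<\infty$. Thus $m_k$ converges, and its limit is zero because $\sum\rho_k=\infty$. Every limit point $W$ of $W_k$ has $m(W)=0$, and then $R(W)=0$ by paramonotonicity. Since $R$ is continuous, $R(W_k)\to0$. ■

## IV. Universality Conditions

When $g$ is not monotone, the distance to $W_*$ may increase. This does not by itself prevent convergence, since another Lyapunov function might exist. We now show that saturation excludes that possibility.

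We describe a sample by a pair $(a,b)\in\mathcal A\times\mathcal A$, where $a$ holds the true scores and $b$ the scores at which we want the network to get stuck. We write $r=h(a)-g(b)$.

*Definition 3) Misleading Distribution:* A compactly supported probability distribution $\pi$ of pairs is misleading if

$$E_\pi\{a^Tr\}<0<E_\pi\{b^Tr\}. \tag{4}$$

On average, the errors then tell the network to amplify its present scores and to subtract the true ones. We also define $\Psi_\pi(\beta)=E_\pi\{b^Tg(\beta b)\}$.

An equilibrium of (1) has to satisfy a matrix equation, and it need not attract anything. Nevertheless, the two scalar inequalities (4) and one radial condition are enough to trap the rule.

*Theorem 2:* Let $\pi$ be misleading, and suppose that

$$(\beta-1)\big(\Psi_\pi(\beta)-\Psi_\pi(1)\big)>0\quad\text{for }\beta\in[0,3],\ \beta\ne1. \tag{5}$$

For every $\epsilon>0$ and every step sequence, there is a problem with finitely many inputs in dimension $2L-2$ such that, with probability at least $1-\epsilon$,

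$$\liminf_{k\to\infty}R(W_k)\ge E_\pi\{\ell(h(a),g(b))\}-\epsilon .$$

*Proof:* See the Appendix. ■

The proof adds a few rare inputs of large norm. The activation saturates on them, so they act as perceptron constraints, and these constraints leave only two directions in which the weights can move. The next lemma supplies condition (5).

*Lemma 1:* For every activation $g$ there are $c>0$ and a compactly supported distribution $\pi_1$, concentrated on pairs with $a=b$, such that

$$(\beta-1)\big(\Psi_{\pi_1}(\beta)-\Psi_{\pi_1}(1)\big)\ge c(\beta-1)^2,\qquad\beta\in[0,3].$$

*Proof:* See the Appendix. ■

*Theorem 3:* Suppose that $g$ is not monotone, and let $h=g$ and $\ell(p,y)=\|p-y\|^2$. There is $e_0>0$ with the following property. For every step sequence and every $\epsilon>0$, some problem with finitely many inputs in dimension $2L-2$ has $\liminf R(W_k)\ge e_0$ with probability at least $1-\epsilon$. In particular, every universal activation is monotone.

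*Proof:* Choose $a_0,b_0$ with $M(a_0,b_0)<0$. Let $\pi_0$ give probability $1/2$ to each of $(a_0,b_0)$ and $(b_0,a_0)$. Then

$$E_{\pi_0}\{a^Tr\}=\tfrac12M(a_0,b_0)=-E_{\pi_0}\{b^Tr\}.$$

Since $r=0$ under $\pi_1$, the mixture $\pi=(1-t)\pi_1+t\pi_0$ is misleading for all $t\in(0,1)$. By A1, $\Psi_{\pi_0}$ is Lipschitz on $[0,3]$, so Lemma 1 gives (5) for small $t$. Fix such a $t$ and put $2e_0=E_\pi\{\ell\}=t\|g(a_0)-g(b_0)\|^2>0$. Apply Theorem 2 with $\min(\epsilon,e_0)$ in place of $\epsilon$. ■

*Corollary 1:* If $g$ is real analytic, or is a gradient (as it always is for $L=2$), then $g$ is universal if and only if it is monotone. An arbitrary activation is monotone if and only if it is a uniform limit of universal activations.

*Proof:* For the first claim, it suffices to show that such a monotone $g$ is paramonotone. Let $M(a,b)=0$ with $v=b-a\ne0$. The nondecreasing function $t\mapsto v^Tg(a+tv)$ is then constant on $[0,1]$.

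If $g$ is analytic, this function is constant on $\mathbb R$. That is impossible, because by A2 its limits at $\pm\infty$ are $\max_iv_i$ and $\min_iv_i$. If $g=\nabla f$, then $f$ is convex and $f(z)-g(a)^Tz$ takes the same value at $b$ as at its minimizer $a$. Hence $g(b)=g(a)$.

For the second claim, limits of monotone maps are monotone. Conversely, if $g$ is monotone, then $(1-t)g+t\sigma$ is a strictly monotone activation for $0<t<1$. ■

Saturation cannot be omitted from Theorem 3. Let $L\ge3$ and $g(z)=\sigma(Bz)$, where $B$ is a symmetric positive definite operator on $\mathcal A$ that is not a multiple of the identity. The proof of Theorem 1, applied to $\|B^{1/2}(W-W_*)^T\|^2$, shows that the rule learns every problem. Yet $g$ is not monotone. Otherwise, $v^T(\operatorname{diag}(y)-yy^T)Bv\ge0$ for all $v\in\mathcal A$ and $y\in\mathcal P_L$. Taking $y=(u_i+u_j)/2$ would make every $u_i-u_j$ an eigenvector of $B$, which forces $B$ to be a multiple of the identity.

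## V. Worst-Case Error

We now allow $h\ne g$. For example, $h$ may be the nominal activation of a circuit and $g$ the one actually built.

*Definition 4) Matched Pair:* The pair $(h,g)$ is matched if $g$ is monotone and, for some $s>0$, $h(a)=g(sa)$ for all $a$.

A matched pair reduces to the case $h=g$ by rescaling $W_*$. For the other pairs, $\mathcal E$ is the value of a moment problem. The duality argument below is of the classical kind [14].

*Lemma 2:* A misleading distribution exists if and only if $(h,g)$ is not matched. In that case, $\mathcal E$ in (2) is the supremum of $E_\pi\{\ell(h(a),g(b))\}$ over finitely supported misleading distributions.

*Proof:* For a matched pair, $(b-sa)^Tr\le0$ everywhere, which excludes (4).

Conversely, suppose that no finitely supported distribution is misleading. The convex hull of the points $(b^Tr,-a^Tr)$ then misses the open positive quadrant. By separation, there is a nonzero $(\lambda,\mu)\ge0$ with

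$$(\lambda b-\mu a)^T(h(a)-g(b))\le0\quad\text{for all }a,b. \tag{6}$$

If $\lambda=0$, take $a=\pm tv$, divide by $t$, and let $t\downarrow0$. This gives $g(b)=h(0)$ for all $b$, contrary to A2. Thus $\lambda>0$. Put $s=\mu/\lambda$ and take $b=sa\pm tv$. The same limit gives $h(a)=g(sa)$. Here $s>0$, because $h$ is not constant, and (6) now says that $g$ is monotone. The pair is matched.

For an unmatched pair, let $\mathcal E'$ be the stated supremum. Averaging the expression in (2) over a misleading distribution gives $\mathcal E'\le\mathcal E$. The convex hull of the points $(\ell,b^Tr,-a^Tr)$ misses $(\mathcal E',\infty)\times(0,\infty)^2$. Hence there is a nonzero $(\lambda_0,\lambda,\mu)\ge0$ with

$$\lambda_0\,\ell(h(a),g(b))+(\lambda b-\mu a)^Tr\le\lambda_0\mathcal E'\quad\text{for all }a,b.$$

If $\lambda_0=0$, this is (6), which is excluded. Dividing by $\lambda_0$ gives $\mathcal E\le\mathcal E'$. ■

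*Theorem 4:* Fix activations $h$ and $g$, a continuous $\ell$, and a step sequence.

1) For every problem, almost surely,
$$\limsup_{K\to\infty}\frac1{T_K}\sum_{k<K}\rho_kR(W_k)\le\mathcal E .$$

2) Suppose that $g$ satisfies A3 and $(h,g)$ is not matched. For every $\epsilon>0$, there is a problem with finitely many inputs in dimension $2L-2$ on which, with probability at least $1-\epsilon$,
$$\liminf_{k\to\infty}R(W_k)\ge\mathcal E-\epsilon .$$

*Proof:* See the Appendix. ■

The proof of 1) also applies to bounded inputs chosen adaptively, with $R(W_k)$ replaced by the conditional expected error at step $k$. Thus, under the hypotheses of 2), an adversary working in any dimension can do no more harm than independent sampling in dimension $2L-2$. For $g=\sigma$, the theorem gives the exact worst-case error of multinomial logistic regression, trained by stochastic gradient, under any misspecified activation $h$.

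We can now say in what sense the shape of the softmax needs to be accurate.

*Corollary 2:* Let $h=\sigma$, $\ell(p,y)=\frac12\|p-y\|_1$, and $0<\epsilon<1$.

1) If $g_i(z)/\sigma_i(z)\le e^\epsilon g_j(z)/\sigma_j(z)$ for all $z,i,j$, then $\mathcal E\le\tanh(\epsilon/4)$.

2) There is an activation $g$, the gradient of a convex potential, with $\ell(\sigma(z),g(z))\le\epsilon$ for all $z$, whose worst-case long-run error exceeds $1-1/L-\epsilon$.

*Proof:* 1) Let $p=\sigma(a)$, $y=g(b)$, and $t=\ell(p,y)$. Merge the classes into two groups according to the sign of $p_i-y_i$. The log-sum inequality gives, for some $q$,

$$\sum_i(p_i-y_i)\log\frac{p_i}{y_i}\ge t\big(\operatorname{logit}(q+t)-\operatorname{logit}q\big)\ge4t\operatorname{artanh}t .$$

The numbers $\log(g_i(b)/\sigma_i(b))$ lie in an interval of length $\epsilon$. Therefore,

$$(b-a)^Tr\le F(t):=\epsilon t-4t\operatorname{artanh}t .$$

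The function $F$ is concave, vanishes at $t_0=\tanh(\epsilon/4)$, and has $F'(t_0)<0$. With $\lambda=\mu=-1/F'(t_0)$, the expression in (2) is at most $t+\lambda F(t)\le t_0$.

2) Take $g(z)=(1-\epsilon)\sigma(z)+\epsilon\sigma(z/T)$ and $v=u_1-\mathbf 1/L$, so that $v^Tr=r_1$. At the pair $(sv,tv)$, as $T\to\infty$, the number $-r_1$ tends to

$$\delta=(1-\epsilon)\sigma_1(tv)+\epsilon/L-\sigma_1(sv).$$

Fix a small $s>0$ and a large $t$ such that $\delta>\max(0,1-1/L-\epsilon)$. Also fix $s'$ with $\sigma_1(s'v)\ge1-\epsilon/8$. Since $g_1(Tv)\le1-\epsilon/4$, the pair $(s'v,Tv)$ has $r_1\ge\epsilon/8$.

Give the second pair probability $T^{-1/2}$ and the first pair the rest. Then $E_\pi\{b^Tr\}\ge\epsilon\sqrt T/8-t$, $E_\pi\{a^Tr\}\to-s\delta$, and $\liminf_T E_\pi\{\ell\}\ge\delta$. For large $T$, Lemma 2 and Theorem 4 give the claim. ■

The suggestion in [1] is therefore justified for a relative tolerance on the outputs. An absolute tolerance, however small, does not keep the error small.

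## VI. Application: Approximate Exponentials

Implementations of the softmax usually subtract the largest score, apply an exponential, and normalize. If the exponential is replaced by a function $\phi$, we obtain

$$g_i(z)=\frac{\phi(z_i-\max_lz_l)}{\sum_j\phi(z_j-\max_lz_l)}. \tag{7}$$

We assume that $\phi:(-\infty,0]\to(0,1]$ is continuous, with $\phi(0)=1$ and $\phi(-\infty)=0$. We also assume that its domain splits into a locally finite family of closed intervals, on each of which $\phi$ is $C^1$ with $\phi'>0$. At a breakpoint, $\phi'$ may denote either one-sided derivative. Property A1 is clear, and A2 holds because $|s|\phi(s)\le\epsilon|s|+C_\epsilon$.

Write $\theta=\phi'/\phi$. Where class $L$ has the largest score, put $s_i=z_i-z_L$. For distinct $i,j<L$, we have $\partial g_i/\partial z_j=-y_iy_j\theta(s_j)$. Thus, for $L\ge3$, the activation (7) is a gradient only if $\phi$ is an exponential, and no other choice is covered by [1].

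For $s\in(-\infty,0]^{L-1}$, define

$$Q(s)=\Big(\sum_i\phi'(s_i)\sum_i\frac{\phi(s_i)^2}{\phi'(s_i)}\Big)^{1/2}-\sum_i\phi(s_i).$$

*Theorem 5:* If $Q\le2$ everywhere, with equality at no more than finitely many points, then (7) is universal. If $Q>2$ somewhere, it is not universal.

*Proof:* A segment with direction $v\in\mathcal A\setminus\{0\}$ splits into finitely many pieces, on each of which one class, say $L$, has the largest score and each $s_i$ stays in one interval of smoothness. Put $w_i=v_i-v_L$ and $\theta_i=\theta(s_i)$. On such a piece, the derivative of $v^Tg$ along $v$ is

$$\sum_{i<L}y_i\theta_iw_i^2-\Big(\sum_{i<L}y_iw_i\Big)\Big(\sum_{i<L}y_i\theta_iw_i\Big)=\|\xi\|^2-(e^T\xi)(f^T\xi), \tag{8}$$

where $\xi_i=\sqrt{y_i\theta_i}\,w_i$, $e_i=\sqrt{y_i/\theta_i}$, and $f_i=\sqrt{y_i\theta_i}$. With $\Sigma=\sum_{i<L}\phi(s_i)$, the maximum of $(e^T\xi)(f^T\xi)$ over unit vectors $\xi$ is

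$$\frac{e^Tf+\|e\|\|f\|}{2}=\frac{2\Sigma+Q(s)}{2\Sigma+2}.$$

So (8) is positive definite when $Q<2$, and it takes negative values when $Q>2$.

Under the first hypothesis, (8) is positive at all but finitely many points of each segment. Then $g$ is strictly monotone, and Theorem 1 applies. Under the second, move each $s_i$ slightly into the interior of its interval, keeping $Q>2$. At the corresponding point, $g$ is differentiable and (8) is negative for some $v$. Then $g$ is not monotone, and Theorem 3 applies. ■

The most familiar approximate exponential interpolates $2^s$ linearly between consecutive integers. It goes back to Mitchell [15] and underlies the fast exponential of Schraudolph [16].

*Corollary 3:*

1) If $\phi$ is not an exponential, then (7) fails to be universal for all sufficiently large $L$.

2) If $\sup\theta\le\kappa\inf\theta$ with $\kappa>1$, then (7) is universal whenever $L\le\big((\sqrt\kappa+1)/(\sqrt\kappa-1)\big)^2$.

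3) For the piecewise-linear exponential, (7) is universal if and only if $L\le49$.

*Proof:* 1) Choose two points with different values of $\theta$, and divide the $s_i$ between them as evenly as possible. By the strict Cauchy–Schwarz inequality, $Q/(L-1)$ has a positive limit.

2) For every $t>0$, the arithmetic–geometric mean inequality gives

$$Q(s)\le\sum_i\frac{\big(t\phi(s_i)-\phi'(s_i)\big)^2}{2t\,\phi'(s_i)}. \tag{9}$$

With $t=\sqrt\kappa\inf\theta$, the $i$th term is at most $\phi(s_i)(\sqrt\kappa-1)^2/(2\sqrt\kappa)$. The bound on $L$ gives $Q\le2$, with equality possible only at $s=0$.

3) On $[-n-1,-n]$ we have $\phi=2^{-n}q$ with $q\in[1/2,1]$, and $\phi'=2^{-n}/2$. For $t=2/3$, a term of (9) equals

$$2^{-n}\cdot\tfrac23\big(q-\tfrac34\big)^2\le\tfrac1{24},$$

with equality only if $s_i\in\{-1,0\}$. Hence $Q\le(L-1)/24$, and the activation is universal for $L\le49$.

For $L\ge50$, put 20 of the $s_i$ at $0$ and the remaining $m=L-21$ at $-1$, using the slope $1/2$ at both points. Then $\Sigma=20+m/2$ and

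$$(Q+\Sigma)^2=(10+m/2)(40+m/2)=\Sigma^2+5m .$$

Thus $Q>2$ exactly when $5m>4\Sigma+4=84+2m$. This holds because $m\ge29$. ■

## VII. Conclusion

For saturating activations, the universality of rule (1) is governed by monotonicity and does not require a cost function. When the activation is misspecified and radially monotone, the worst-case error is given by (2), which has two multipliers whatever the number of classes.

Three cases are left open. We have not decided universality for activations that are monotone but not paramonotone; none of these is analytic or a gradient. Without A3, we have shown only that (2) is an upper bound. Finally, our hard problems use rare inputs of large relative norm and have no constant input coordinate. The worst case may be smaller if the inputs are normalized or a bias term is imposed.

## Appendix

We use the vectors $c_l=\mathbf 1/L-u_l$, $l=1,\dots,L$. They span $\mathcal A$, have norm less than one, and satisfy $c_l^Tv=-v_l$ for $v\in\mathcal A$. Up to a factor, their only linear relation is $\sum_lc_l=0$.

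### A. Proof of Theorem 2

Steering a linear learner with a few specially placed examples is an established device; see Long and Servedio [17] for binary convex boosting under label noise. Here the labels of the added examples have to follow $h$, and there is no cost function.

For linear maps $U,V$ of $\mathcal A$ and a pair $(a,b)$, write $z=Ua+Vb$. This will be the score vector of the network, and the trap will be near $(U,V)=(0,I)$. For a compactly supported finite measure $\nu$ on pairs, define

$$S_\nu(U,V)=\int(z-b)^T\big(h(a)-g(z)\big)\,d\nu,\qquad R_\nu(U,V)=\int\ell\big(h(a),g(z)\big)\,d\nu .$$

Let $P_i(v)=\max_jv_j-v_i$ be the perceptron cost for class $i$. Put $\gamma=E_\pi\{b^Tr\}>0$, $\gamma'=-E_\pi\{a^Tr\}>0$, and

$$H(U,V)=S_\pi(U,V)+\gamma\big(1-P_1(Vc_1)\big),\qquad \Pi(U)=\sum_l\sum_{i\ne l}P_i(Uc_l).$$

*Step 1 (Two Free Directions):* The function $\Pi$ is continuous and nonnegative. If $\Pi(U)=0$, then for each $l$ all components of $Uc_l$ other than the $l$th are maximal. So $Uc_l=\alpha_lc_l$ with $\alpha_l\ge0$. Since $\sum_l\alpha_lc_l=U\sum_lc_l=0$, the $\alpha_l$ are equal. Therefore $U=\alpha I$ with $\alpha\ge0$.

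Let $\alpha\in[0,1]$ and $\beta\in[0,3]$. Using $P_1(\beta c_1)=\beta$ and A1, we get, for a constant $C>0$,

$$\begin{aligned}H(\alpha I,\beta I)&=\alpha E_\pi\{a^T(h(a)-g(\alpha a+\beta b))\}+(\beta-1)E_\pi\{b^T(g(b)-g(\alpha a+\beta b))\}\\&\le-\alpha\gamma'+C\alpha\big(\alpha+|\beta-1|\big)-(\beta-1)\big(\Psi_\pi(\beta)-\Psi_\pi(1)\big).\end{aligned}$$

By (5), this is negative when $\alpha+|\beta-1|<\gamma'/C$, unless $(\alpha,\beta)=(0,1)$. When $|\beta-1|\ge\gamma'/(2C)$, the last product is bounded below by a positive constant, so the expression is negative for small $\alpha$. Hence there is $\eta\in(0,1/2]$ such that

$$H(\alpha I,\beta I)<0\quad\text{for }(\alpha,\beta)\in\big([0,2\eta]\times[0,3]\big)\setminus\{(0,1)\}. \tag{10}$$

*Step 2 (Penalizing the Other Directions):* Define

$$N(U,V)=\eta^{-2}\|U\|^2+\|V-I\|^2 ,$$

and note that $\|I\|^2=L-1$. Choose $\delta\in(0,1)$ such that $R_\pi\ge R_\pi(0,I)-\epsilon/3$ wherever $N\le2\delta$. Let $\mathcal S$ be the compact shell $\{\delta\le N\le4(L-1)\}$.

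By Step 1, every point of $\mathcal S$ with $\Pi(U)+\Pi(V)=0$ is covered by (10). The open sets $\{H-\Lambda(\Pi(U)+\Pi(V))<0\}$ therefore cover $\mathcal S$, and they increase with $\Lambda$. By compactness, there are $\Lambda,c>0$ such that

$$H(U,V)-\Lambda\big(\Pi(U)+\Pi(V)\big)\le-3c\quad\text{on }\mathcal S. \tag{11}$$

By uniform continuity of the integrands, there is also a finitely supported distribution $\pi'$ with $|S_{\pi'}-S_\pi|\le c$ and $|R_{\pi'}-R_\pi|\le\epsilon/3$ on $\{N\le4(L-1)\}$.

*Step 3 (Realizing the Penalty by Samples):* For large $n$ and $0<t\le1$, add the following point masses to $\pi'$.

| Type | Indices | $a$ | $b$ | Mass |
|---|---|---|---|---|
| 1 | all $i\ne l$ | $nc_l-tnc_i$ | $0$ | $\Lambda/n$ |
| 2 | all $i\ne l$ | $-tnc_i$ | $nc_l$ | $\Lambda/n$ |
| 3 | $i=l=1$ | $-tnc_1$ | $nc_1$ | $\gamma/n$ |

In each case $\|a\|\le2n$, and $a_i$ exceeds every other component of $a$ by at least $tn$. Applying (3) to $h$ gives $tn(1-h_i(a))=o(n)$, uniformly in $t$. We may therefore let $t=t(n)\to0$ so slowly that $h(a)\to u_i$ for all the added pairs.

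The following limits are uniform on bounded sets of $(U,V)$. The vector $z/n$ tends to $Uc_l$ for type 1, and to $Vc_l$ for types 2 and 3. Applying (3) to $g$, we obtain

$$\frac1n\,z^T\big(h(a)-g(z)\big)\to\begin{cases}-P_i(Uc_l),&\text{type 1},\\-P_i(Vc_l),&\text{types 2 and 3}.\end{cases}$$

The remaining term $-n^{-1}b^T(h(a)-g(z))$ vanishes for type 1. For the other types it equals $h_l(a)-g_l(z)$, which is at most $o(1)$ for type 2 and at most $1$ for type 3. Consequently, the enlarged measure $\nu$ satisfies

$$S_\nu\le H+c-\Lambda\big(\Pi(U)+\Pi(V)\big)+o(1)\quad\text{on }\mathcal S .$$

Its total mass is $1+O(1/n)$. Fix a large $n$ and normalize $\nu$. By (11) and the boundedness of $\ell$, we obtain a finitely supported probability distribution with

$$S_\nu\le-c\ \text{ on }\mathcal S,\qquad R_\nu\ge R_\pi(0,I)-\epsilon\ \text{ on }\{N\le2\delta\}. \tag{12}$$

*Step 4 (The Learning Problem):* Identify $\mathbb R^{2L-2}$ isometrically with $\mathcal A\times\mathcal A$, and let $\tau\in(0,1]$. Draw $(a,b)$ from $\nu$ and present the input $x=\tau(\eta a,b)$. Parametrize the weights by

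$$W^T(x',x'')=(\tau\eta)^{-1}Ux'+\tau^{-1}Vx'',$$

so that $W^Tx=Ua+Vb$. Let $W_*$ correspond to $(U,V)=(I,0)$. Then $W_*^Tx=a$ and $R(W)=R_\nu(U,V)$. With $e_k=d_k-y_k$, rule (1) becomes

$$U_{k+1}=U_k+\tau^2\eta^2\rho_ke_ka_k^T,\qquad V_{k+1}=V_k+\tau^2\rho_ke_kb_k^T .$$

Put $N_k=N(U_k,V_k)$, so that $N_0=L-1$. Expanding the squares gives

$$N_{k+1}=N_k+2\tau^2\rho_k(z_k-b_k)^Te_k+\tau^4\rho_k^2\|e_k\|^2\big(\eta^2\|a_k\|^2+\|b_k\|^2\big).$$

Let $k_0$ be the first index with $N_k>4(L-1)$, or $\infty$ if there is none. For $k<k_0$ we can write

$$N_{k+1}=N_k+2\tau^2\rho_kS_\nu(U_k,V_k)+\xi_k,\qquad|N_{k+1}-N_k|\le C'\tau^2\rho_k. \tag{13}$$

Here $\xi_k$ is the sum of a martingale difference bounded by $C'\tau^2\rho_k$ and a term bounded by $C'\tau^4\rho_k^2$, and $C'$ does not depend on $\tau$.

Set $\xi_k=0$ for $k\ge k_0$ and $Y_k=\sum_{j<k}\xi_j$. Since $\sum\rho_k^2<\infty$, the sequence $Y_k$ converges almost surely. By Doob's maximal inequality, we can choose $\tau$ so small that $\sup_k|Y_k|\le1/2$ with probability at least $1-\epsilon$, and also $C'\tau^2\sup_k\rho_k\le1$. We work on the event that $Y_k$ converges and satisfies this bound.

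Take a finite $k\le k_0$. If no $j<k$ has $N_j<\delta$, then (12) and (13) give $N_k\le L-1/2$. Otherwise, for the last such $j$,

$$N_k\le\delta+C'\tau^2\rho_j+Y_k-Y_{j+1}\le3. \tag{14}$$

Both bounds are less than $4(L-1)$, so $k_0=\infty$.

Moreover, $N_j<\delta$ infinitely often, since otherwise (12), (13), and $\sum\rho_k=\infty$ would give $N_k\to-\infty$. The index $j$ in (14) therefore tends to infinity with $k$, and $\limsup N_k\le\delta$. The second inequality in (12) completes the proof, because $R_\pi(0,I)=E_\pi\{\ell(h(a),g(b))\}$. ■

### B. Proof of Lemma 1

Choose $i$ with $m=1-g_i(0)>0$, and put $v=-c_i$. The function

$$\psi(t)=v^T\big(g(tv)-g(0)\big)=g_i(tv)-g_i(0)$$

tends to $m$ as $t\to\infty$, by A2. By A1 and boundedness, $|\psi(t)|\le Ct$ for all $t\ge0$. Hence $G(s)=\int_0^s\psi(t)\,dt/t$ is $C$-Lipschitz and tends to infinity. Choose $t_0>0$ with $\psi\ge m/2$ on $[t_0,\infty)$.

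Let $T>\max(1,t_0)$, and let $\pi_1$ be the law of $(tv,tv)$, where $t$ has density proportional to $t^{-2}$ on $[1/T,T]$. Up to an additive constant and a positive factor,

$$\Psi_{\pi_1}(\beta)=\int_{1/T}^T\psi(\beta t)\,\frac{dt}t=G(\beta T)-G(\beta/T).$$

For $\beta\in[t_0/T,3]$, the derivative of $G(\beta T)$ is $\psi(\beta T)/\beta\ge m/6$. For $0\le\beta<t_0/T$, we have $G(T)-G(\beta T)\ge G(T)-Ct_0\ge m/6$ when $T$ is large. In both cases,

$$\frac{G(\beta T)-G(T)}{\beta-1}\ge\frac m6,\qquad\beta\ne1.$$

The function $\beta\mapsto G(\beta/T)$ is $(C/T)$-Lipschitz, so it suffices to take $T$ large with $C/T<m/6$. ■

### C. Proof of Theorem 4

*Proof of 1):* Let $\|x_k\|\le X$, and put $a_k=W_*^Tx_k$, $b_k=W_k^Tx_k$, and $e_k=d_k-y_k$. Since $\|e_k\|\le\sqrt2$, we have $\|b_k\|\le\sqrt2X^2T_k$. From (1),

$$\sum_{k<K}\rho_kb_k^Te_k=\tfrac12\|W_K\|^2+O(1),\qquad\sum_{k<K}\rho_ka_k^Te_k=\operatorname{tr}(W_*^TW_K). \tag{15}$$

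By (3), $b_k^Te_k\le\epsilon\|b_k\|+C_\epsilon$. The first identity then gives $\limsup\|W_K\|^2/T_K^2\le2\sqrt2X^2\epsilon$ for every $\epsilon>0$, that is, $\|W_K\|=o(T_K)$.

Fix $\lambda,\mu\ge0$ for which the supremum $\Gamma$ in (2) is finite, and put $\zeta_k=(\lambda b_k-\mu a_k)^Te_k$. By (15),

$$\liminf_{K\to\infty}\frac1{T_K}\sum_{k<K}\rho_k\zeta_k\ge0. \tag{16}$$

Given $x_k$ and the past, the mean of $e_k$ is $h(a_k)-g(b_k)$. The definition of $\Gamma$ therefore gives

$$E_k\zeta_k\le\Gamma-R(W_k). \tag{17}$$

Since $|\zeta_k|\le C(1+T_k)$, the martingale $\sum_k\rho_k(\zeta_k-E_k\zeta_k)/(1+T_{k+1})$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma, $\sum_{k<K}\rho_k(\zeta_k-E_k\zeta_k)=o(T_K)$. Together with (16) and (17), this proves 1) with $\Gamma$ in place of $\mathcal E$. Now take a sequence of pairs $(\lambda,\mu)$ along which $\Gamma\to\mathcal E$.

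*Proof of 2):* By Lemma 2, there is a finitely supported misleading $\pi_0$ with $E_{\pi_0}\{\ell\}>\mathcal E-\epsilon/2$. Let $\pi=(1-t)\pi_0+t\pi_1$, with $\pi_1$ from Lemma 1. For small $t>0$, the distribution $\pi$ is still misleading and $E_\pi\{\ell\}>\mathcal E-\epsilon/2$. By A3, $\Psi_{\pi_0}$ is nondecreasing, so $\pi$ satisfies (5). Apply Theorem 2 with $\epsilon/2$. ■
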